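\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}

\title{The Noise Threshold for Sampled Linear Systems\\ with Control-linear Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study mean-square stabilization of linear It\^o systems whose noise is proportional to the control and whose state is measured with period $\tau$. Cheng and Chen characterized stabilizability by the existence of a fixed point of a Riccati-type map, and asked for the largest admissible noise variance and sampling period. We show that, for a stabilizable pair $(A,B)$, the critical variance is the best constant in a weighted extrapolation inequality. If $A$ has spectral abscissa $\alpha>0$ and $d$ eigenvalues in the open right half-plane, this constant lies between $e^{-7d}$ and $1$ times $\tau/(e^{2\alpha\tau}-1)$. The upper value is exact for almost every such pair with at least three inputs, once $\tau$ exceeds an explicit bound. We find the asymptotics of the constant as $\tau\to0$ and, if the dominant eigenvalues are semisimple, as $\tau\to\infty$. Finally, we show that faster sampling can destroy stabilizability: stabilizability at period $\tau$ implies stabilizability at period $\tau'$ for all systems if and only if $\tau/\tau'$ is an integer.
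\end{abstract}

\section{Introduction}\label{sec:intro}
The object of this paper is the sampled It\^o system
\begin{equation}\label{eq:system}
\left\{
\begin{aligned}
dx_t&=Ax_t\,dt+Bu(t)(dt+\sigma\,dw_t),\\
y_{k\tau}&=x_{k\tau},\qquad k=0,1,2,\ldots,
\end{aligned}
\right.
\end{equation}
with state $x_t\in\R^n$, input $u(t)\in\R^m$, a scalar standard Wiener process $w_t$, noise level $\sigma\neq0$, and sampling period $\tau>0$. Our aim is to determine the pairs $(\sigma^2,\tau)$ for which the system can be stabilized in mean square.

When the state is measured continuously, stabilizability under control-dependent noise is governed by a generalized algebraic Riccati equation~\cite{WW}. In related problems the critical level of uncertainty is given, or bounded, by the unstable eigenvalues. This is so for packet losses~\cite{Sinopoli}, fading channels~\cite{Elia,CWQ}, and signal-to-noise constraints~\cite{BMF}. For discrete-time systems with multiplicative noise, the best decay rate has been tied to a nonlinear matrix eigenvalue problem~\cite{JNW}. These works do not cover~\eqref{eq:system}, in which the input and its noise act continuously between measurements.

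The closest work is that of Cheng and Chen~\cite{CC}. Their main theorem says that~\eqref{eq:system} is mean-square feedback stabilizable if and only if a Riccati-type map, built from $(A,B,\sigma,\tau)$ and two cost matrices, has a fixed point. It does not say for which parameters the fixed point exists. They explore this numerically and leave the following open.
\begin{description}
\item[Question~\cite{CC}:] \emph{With $(A,B)$ fixed, how large can $\sigma^2$ be for a given $\tau$, and how large can $\tau$ be for a given $\sigma^2$?}
\end{description}
They also describe as intuitive, without relying on it, that stabilizability is monotone in $\tau$. An interval property of this kind was recently proved, under conditions on the coefficients, for a different, scalar model with a fixed gain~\cite{WMLZ}.

We replace the fixed-point condition by an inequality $\sigma^2<g(\tau)$, where $g$ is given by a variational formula and by a limit formula. We do not have an elementary expression for $g$ in every case. We determine it in closed form up to a factor that depends only on the number of unstable eigenvalues, and exactly under rank conditions on $B$. As a consequence, the largest sampling period is located within an additive error that is independent of $B$ and $\sigma$.

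We then show that monotonicity in $\tau$ is false. Even for single-input systems, the admissible periods can be confined to an arbitrarily small neighborhood of $\{T,T/2,T/3,\ldots\}$. This differs from the classical loss of controllability at isolated periods under a zero-order hold. That loss does not occur when, as here, the gain may vary between samples~\cite{Kabamba}.

\section{Main Results}\label{sec:main}
We first fix the classes of controls. Let $(\mathcal F_t)$ be the filtration of $w$. A \emph{sampled control} is a measurable process $u$ such that $u(t)$ is $\mathcal F_{k\tau}$-measurable for $t\in[k\tau,(k+1)\tau)$ and $\bE\int_0^T\|u\|^2dt<\infty$ for all $T$. It may depend nonlinearly on all past measurements. The next definition is that of~\cite{CC}.

\begin{definition}
System~\eqref{eq:system} is {\bf mean-square feedback stabilizable} if, for some $K\in \mathrm L^2([0,\tau),\R^{m\times n})$, the law $u(t)=K(t-k\tau)x_{k\tau}$, $t\in[k\tau,(k+1)\tau)$, gives $\bE\|x_t\|^2\to0$ from every $x_0\in\R^n$.
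\end{definition}

We write $\|z\|_\Omega^2:=z^*\Omega z$. Stabilizability and controllability of the \emph{pair} $(A,B)$ have their usual deterministic meaning. The results are stated in the next three subsections and proved in Section~\ref{sec:proofs}.

\subsection{Necessary and sufficient condition}
Let $\cV\subseteq\R^n$ be the spectral subspace of $A^\top$ for the eigenvalues with positive real part, and set
\[
p_v(t):=B^\top e^{-A^\top t}v\quad(v\in\R^n),\qquad \cP:=\{p_v: v\in\cV\}.
\]
Equivalently, $\cP$ consists of those $p_v$, $v\in\R^n$, that are square integrable on $[0,\infty)$.

\begin{definition}
A {\bf weight} is a measurable, $\tau$-periodic function $\Omega$ on $\R$, with values in the real symmetric $m\times m$ matrices, such that $c^{-1}I\le\Omega(t)\le cI$ for some $c>0$. It {\bf certifies} a number $\gamma\ge0$ if
\begin{equation}\label{eq:cert}
\gamma\,\|p(t)\|^2_{\Omega(t)}\le\int_0^\infty\|p(s)\|^2_{\Omega(s)}\,ds
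\qquad\text{for all }p\in\cP,\ t\in[-\tau,0).
\end{equation}
The {\bf threshold} $g(\tau)\in[0,\infty]$ is the supremum of the numbers certified by some weight.
\end{definition}

If $\cV=\{0\}$, then $g=\infty$. For a nonzero $A^\top$-invariant subspace $V\subseteq\cV$ with orthonormal basis matrix $Z$, let $A_V:=Z^\top AZ$ and $B_V:=Z^\top B$. If $(A,B)$ is stabilizable, then $(A_V,B_V)$ is controllable by the Hautus test. Its function space is $\{p_v:v\in V\}$, so its threshold $g_V$ satisfies
\begin{equation}\label{eq:sub}
g_V\ge g,\qquad g_\cV=g.
\end{equation}
Finally, with $F:=e^{A\tau}$, $B_s:=e^{As}B$, and $\dagger$ the pseudoinverse, define for $X>0$
\[
S_s(X):=B_s(B_s^\top X^{-1}B_s)^\dagger B_s^\top,\qquad \Gamma(X):=\int_0^\tau S_s(X)\,ds .
\]

\begin{theorem}\label{thm:threshold}
The following three items are equivalent:
\begin{enumerate}
\item System~\eqref{eq:system} is mean-square feedback stabilizable.
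\item For every $x_0\in\R^n$, some sampled control gives $\bE\|x_t\|^2\to0$.
\item The pair $(A,B)$ is stabilizable and $\sigma^2<g(\tau)$.
\end{enumerate}
Moreover, if $(A,B)$ is controllable and $\cV=\R^n$, then
\begin{equation}\label{eq:limit}
g(\tau)=\lim_{N\to\infty}\lambda_{\min}\big(\Phi^N(I)\big)^{1/N},
\qquad \Phi(X):=\sum_{k\ge1}F^{-k}\Gamma(X)(F^\top)^{-k},
\end{equation}
and every term of the sequence is a lower bound for $g(\tau)$.
\end{theorem}

By~\eqref{eq:sub}, formula~\eqref{eq:limit} applied to $(A_\cV,B_\cV)$ covers every stabilizable pair with $\cV\ne\{0\}$. It involves neither $\sigma$ nor any cost matrices.

\subsection{Closed forms and asymptotics}\label{ssec:closed}
Throughout this subsection, $(A,B)$ is stabilizable and $d:=\dim\cV\ge1$. Let $\alpha>0$ be the largest real part of an eigenvalue of $A$. Write $\cV=\cV_\alpha\oplus\cV'$, where the two spectral subspaces correspond to real part equal to $\alpha$ and to real part in $(0,\alpha)$. Let $\alpha'$ be the largest real part on $\cV'$, with $\alpha':=0$ if $\cV'=\{0\}$. With $V$ ranging over nonzero $A^\top$-invariant subspaces, define
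\[
h:=\max_{V\subseteq\cV}\frac{\tr A_V}{\rank B_V},\qquad
\kappa:=\min_{V\subseteq\cV_\alpha}\frac{\rank B_V}{\dim V},\qquad
\phi_a(\tau):=\frac{\tau}{e^{2a\tau}-1}\quad(a>0).
\]
Both ratios take finitely many values, and $h\ge\alpha$. For a single input, $h$ is the sum of the eigenvalues with positive real part and $\kappa=1/\dim\cV_\alpha$.

\begin{theorem}\label{thm:closed}
Let $(A,B)$ be stabilizable with $d\ge1$. The following two items hold:
\begin{enumerate}
\item For every $\tau>0$, with the eigenvalues $\lambda$ of $A_V$ counted with multiplicity,
\begin{equation}\label{eq:bounds}
\max\big\{\phi_h(\tau),\,e^{-7d}\phi_\alpha(\tau)\big\}\le g(\tau)\le
\min_{V\subseteq\cV}\frac{\tau\rank B_V}{\sum_{\lambda}(e^{2\tau\re\lambda}-1)}\le\phi_\alpha(\tau).
\end{equation}
In particular, $g=\phi_\alpha$ if $h=\alpha$, which is the case if $B^\top$ is injective on $\cV$.
\item Suppose that $B^\top$ is injective on $\cV_\alpha$, and that $B^\top z$ is outside the complex span of $B^\top\cV_\alpha$ for each eigenvector $z$ of $A^\top$ whose eigenvalue has real part in $(0,\alpha)$. Then
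\[
g(\tau)=\frac{\tau}{e^{2\alpha\tau}-1}\qquad\text{for all }\tau\ge\frac{7d}{2(\alpha-\alpha')}.
\]
\end{enumerate}
\end{theorem}

If $m\ge3$, the hypothesis of item~2 holds for almost every pair with $d\ge1$. Indeed, almost every such $A$ has simple eigenvalues and $\dim\cV_\alpha\le2$, and almost every $B^\top$ is injective on finitely many prescribed subspaces of dimension at most three. The exponential dependence on $d$ in~\eqref{eq:bounds} cannot be avoided; see Remark~\ref{rem:jordan}.

The next result describes the two ends of the threshold curve.

\begin{theorem}\label{thm:asymptotics}
Let $(A,B)$ be stabilizable with $d\ge1$. The following two items hold:
\begin{enumerate}
\item As $\tau\to0$,
\[
g(\tau)=\phi_h(\tau)+O(\tau^3)=\frac1{2h}-\frac\tau2+\frac{h\tau^2}{6}+O(\tau^3).
\]
\item If the eigenvalues with real part $\alpha$ are semisimple, then $g(\tau)/\phi_\alpha(\tau)\to\kappa$ as $\tau\to\infty$.
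\end{enumerate}
\end{theorem}

Thus, to first order, sampling lowers the threshold by $\tau/2$ for every such pair. For a single input, $1/(2h)$ is the familiar continuous-time limit; compare~\cite{WW,BMF}.

We now fix $\sigma$ and let $\cT$ be the set of periods for which~\eqref{eq:system} is mean-square feedback stabilizable. Put $\tau^*:=\sup\cT$ and $\tau_*:=\inf((0,\infty)\setminus\cT)$.

\begin{corollary}\label{cor:period}
Let $(A,B)$ be stabilizable with $d\ge1$. Then $\cT\neq\emptyset$ if and only if $\Delta:=1/(2h)-\sigma^2>0$. In that case, with $\tau_0>0$ the solution of $\phi_\alpha(\tau_0)=\sigma^2$,
\[
\tau_0-7d/\alpha\le\tau_*\le\tau^*\le\tau_0 .
\]
As $\Delta\downarrow0$, both $\tau_*$ and $\tau^*$ equal $2\Delta+O(\Delta^2)$. If the eigenvalues with real part $\alpha$ are semisimple, then as $\sigma\to0$ both equal
\[
\frac1{2\alpha}\Big(\log\frac{\kappa}{2\alpha\sigma^2}+\log\log\frac1{\sigma^2}\Big)+o(1).
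\]
\end{corollary}

\begin{remark}
The numerical study in~\cite{CC} uses $A_i=\frac{i-1}5I+\frac1{10}\operatorname{diag}(0,1,2,3,4)$, $1\le i\le5$. For $B=I$, the curves approximated there are exactly $g=\phi_{(i+1)/5}$. For $B$ the vector of ones, $h=i$ and $\kappa=1$, so $g(\tau)=\phi_i(\tau)+O(\tau^3)$ as $\tau\to0$ and $g(\tau)\sim\phi_{(i+1)/5}(\tau)$ as $\tau\to\infty$.
\end{remark}

\subsection{Dependence on the sampling period}
We distinguished $\tau_*$ from $\tau^*$ because $\cT$ need not be an interval. This is our last main result.

\begin{theorem}\label{thm:monotone}
The following two items hold:
\begin{enumerate}
\item If $(A,B)$ is stabilizable, then $g(\tau/k)\ge g(\tau)$ for all $\tau>0$ and all integers $k\ge1$.
\item For any $T,\epsilon>0$ and $\rho>1$, there is a controllable single-input pair, with $A$ normal and of dimension depending on $T,\epsilon,\rho$, such that $0<g(T)<\infty$ and
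\[
g(\tau)\le g(T)/\rho\qquad\text{whenever }|\tau-T/k|\ge\epsilon\text{ for all integers }k\ge1 .
\]
\end{enumerate}
Consequently, stabilizability at period $\tau$ implies stabilizability at period $\tau'$ for all $(A,B,\sigma)$ if and only if $\tau/\tau'$ is an integer.
\end{theorem}

For the pair in item~2 and $\sigma^2=g(T)/\rho$, the set $\cT$ contains every $T/k$ and lies within distance $\epsilon$ of these points. Hence $\cT$ can have arbitrarily many components, and arbitrarily small measure while $\tau^*\ge T$. Large $\rho$ requires large dimension, since~\eqref{eq:bounds} gives $g(\tau')\ge e^{-7d}g(\tau)$ for $\tau'<\tau$.

\section{Analysis and Proofs}\label{sec:proofs}
The proofs are arranged as follows:
\begin{enumerate}
\item In Subsection~\ref{ssec:p1}, we reduce stabilizability to a homogeneous matrix inequality and convert its solutions into weights and back.
\item In Subsection~\ref{ssec:p2}, we obtain the closed forms from the trace and the determinant of that inequality and from a Tur\'an-type estimate.
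\item In Subsection~\ref{ssec:p3}, we prove the asymptotic formulas and Corollary~\ref{cor:period}.
\item In Subsection~\ref{ssec:p4}, we construct the systems for which monotonicity fails.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{ssec:p1}
For $X>0$, let $\Pi_s$ be the orthogonal projection onto the range of $X^{-1/2}B_s$. Then $S_s(X)=X^{1/2}\Pi_sX^{1/2}$. Since $B_s^\top z=B_s^\top v$ is equivalent to $\Pi_sX^{1/2}z=\Pi_sX^{1/2}v$,
\begin{equation}\label{eq:short}
v^\top S_s(X)v=\min\{z^\top Xz: B_s^\top z=B_s^\top v\}.
\end{equation}
This is Anderson's shorted operator~\cite{Anderson}. By~\eqref{eq:short}, $S_s(X)\le X$, and the maps $\Gamma$, $\Phi$, and
\[
\Psi(X):=F^{-1}\big(X+\sigma^{-2}\Gamma(X)\big)(F^\top)^{-1}
\]
are monotone, positively homogeneous, and superadditive.

For $W\ge0$, $x\in\R^n$, and $\xi\in\mathrm L^2([0,\tau],\R^m)$, let
\[
c_W(x,\xi):=\Big\|Fx+\int_0^\tau B_s\xi(s)\,ds\Big\|_W^2+\sigma^2\int_0^\tau\|B_s\xi(s)\|_W^2\,ds .
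\]
For a sampled control and $\xi(s)=u((k+1)\tau-s)$, the It\^o isometry gives
\begin{equation}\label{eq:step}
\bE\big[\|x_{(k+1)\tau}\|_W^2\mid\mathcal F_{k\tau}\big]=c_W(x_{k\tau},\xi).
\end{equation}
The following lemma is the dynamic programming step of~\cite{CC} with zero running cost.

\begin{lemma}\label{lem:step}
For $X>0$, we have $\inf_\xi c_{X^{-1}}(x,\xi)=x^\top\Psi(X)^{-1}x$. The infimum is attained by a $\xi$ that is continuous in $s$ and linear in $x$. The identity remains true for any invertible matrix $F$ and any continuous family $B_s$.
\end{lemma}

\begin{proof}
Put $y:=(X+\sigma^{-2}\Gamma(X))^{-1}Fx$ and $\bar x:=Fx+\int_0^\tau B_s\xi\,ds$. Expanding the squares shows that
\[
c_{X^{-1}}(x,\xi)=y^\top Fx+\|X^{-1/2}\bar x-X^{1/2}y\|^2+\int_0^\tau\|\sigma X^{-1/2}B_s\xi+\sigma^{-1}\Pi_sX^{1/2}y\|^2ds,
\]
and $y^\top Fx=x^\top\Psi(X)^{-1}x$. Both squares vanish for $\xi(s)=-\sigma^{-2}(B_s^\top X^{-1}B_s)^\dagger B_s^\top y$. This $\xi$ is continuous because $e^{As}B$ has constant rank. For a general family it may be unbounded, but $B_s\xi(s)=-\sigma^{-2}S_s(X)y$ is bounded. Hence the truncations $\xi\mathbf 1_{\{\|\xi\|\le N\}}$ approach the same value.
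\end{proof}

The equivalence of items~1 and~2 has a known discrete-time analogue; see the discussion in~\cite{JNW}. We obtain it together with the matrix inequality that we need.

\begin{lemma}\label{lem:matrix}
Each of items~1 and~2 of Theorem~\ref{thm:threshold} is equivalent to the existence of $X>0$ with
\begin{equation}\label{eq:matrix}
FXF^\top<X+\sigma^{-2}\Gamma(X).
\end{equation}
\end{lemma}

\begin{proof}
Item~1 implies item~2. Assume item~2. By~\eqref{eq:step} and Lemma~\ref{lem:step}, every sampled control satisfies $\bE\|x_{N\tau}\|^2\ge x_0^\top\Psi^N(I)^{-1}x_0$. Hence $\Psi^N(I)^{-1}\to0$, and $\Psi^N(I)>I$ for some $N$. For $X:=\sum_{j=0}^{N-1}\Psi^j(I)$, superadditivity gives $\Psi(X)\ge\sum_{j=1}^N\Psi^j(I)>X$, which is~\eqref{eq:matrix}.

If~\eqref{eq:matrix} holds, then $\Psi(X)^{-1}\le\rho X^{-1}$ for some $\rho<1$. The minimizer in Lemma~\ref{lem:step} defines a bounded gain with $\bE\|x_{k\tau}\|^2_{X^{-1}}\le\rho^k\|x_0\|^2_{X^{-1}}$. On $[k\tau,(k+1)\tau]$, the moment $\bE\|x_t\|^2$ is at most a constant times $\bE\|x_{k\tau}\|^2$. Item~1 follows.
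\end{proof}

\subsubsection{Proof of necessity of item~3}
Assume item~1. Uncontrollable modes are affected by neither the control nor the noise, so $(A,B)$ is stabilizable.

To any $X>0$ we associate the weight given by
\[
\Omega(-s):=(B_s^\top X^{-1}B_s)^\dagger+(I-B^\dagger B),\qquad s\in(0,\tau].
\]
With $v_k:=(F^\top)^{-k}v$, we have $p_v(k\tau-s)=B_s^\top v_k$, and its squared weighted norm is $v_k^\top S_s(X)v_k$. Therefore
\begin{equation}\label{eq:XtoOmega}
\sup_{t\in[-\tau,0)}\|p_v(t)\|^2_{\Omega(t)}\le v^\top Xv,\qquad
\int_0^\infty\|p_v\|_\Omega^2=\sum_{k\ge1}v_k^\top\Gamma(X)v_k .
\end{equation}
Take $X$ as in~\eqref{eq:matrix}. Since the inequality is strict, $\Gamma(X)\ge\gamma(FXF^\top-X)$ for some $\gamma>\sigma^2$. Thus
\[
v_k^\top\Gamma(X)v_k\ge\gamma(v_{k-1}^\top Xv_{k-1}-v_k^\top Xv_k).
\]
For $v\in\cV$ we have $v_k\to0$, so the sum in~\eqref{eq:XtoOmega} is at least $\gamma v^\top Xv$. Hence $\Omega$ certifies $\gamma$, and $g(\tau)>\sigma^2$. \hfill\qed

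\subsubsection{Proof of sufficiency of item~3}
Suppose first that $(A,B)$ is controllable, so that $p_v$ is a nonzero analytic function for each $v\neq0$. Let $\Omega$ certify some $\gamma>\sigma^2$. For $v\in\R^n$, define
\[
\beta(v):=\sup_{t\in[-\tau,0)}\|p_v(t)\|^2_{\Omega(t)},\qquad v^\top X_Nv:=\int_0^{N\tau}\|p_v\|^2_\Omega .
\]
The function $\beta$ is the square of a norm. For each $v\ne0$ we have $\lim_Nv^\top X_Nv>\sigma^2\beta(v)$: this follows from~\eqref{eq:cert} if $v\in\cV$, and otherwise the limit is infinite. The open sets $\{v:v^\top X_Nv>\sigma^2\beta(v)\}$ therefore increase with $N$ and cover the unit sphere. One of them contains it. Let $X:=X_N>0$ for that $N$.

If $s\in(0,\tau]$ and $B_s^\top z=B_s^\top v$, then $p_z(-s)=p_v(-s)$, so $z^\top Xz\ge\sigma^2\|p_v(-s)\|^2_{\Omega(-s)}$. By~\eqref{eq:short},
\begin{equation}\label{eq:OmegatoX}
v^\top\Gamma(X)v\ge\sigma^2\int_{-\tau}^0\|p_v\|_\Omega^2 .
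\end{equation}
By periodicity of $\Omega$, for $v\ne0$,
\[
v^\top FXF^\top v=\int_{-\tau}^{(N-1)\tau}\|p_v\|_\Omega^2<v^\top Xv+\int_{-\tau}^0\|p_v\|_\Omega^2 .
\]
The last two displays give~\eqref{eq:matrix}.

Now let $(A,B)$ be only stabilizable. Its restriction to the controllable subspace has the same functions $p_v$, hence the same $\cP$ and $g$. Write $x_0=x'+x''$, with $x'$ in the controllable subspace and $e^{At}x''\to0$. A sampled control that works for $x'$ also works for $x_0$, so item~2 holds. \hfill\qed

\subsubsection{Proof of formula~\eqref{eq:limit}}
By controllability, $\Phi(X)>0$ for $X>0$. We claim that $\gamma>0$ is certified by some weight if and only if $\Phi(X)\ge\gamma X$ for some $X>0$. The ``if'' part is~\eqref{eq:XtoOmega}. For the converse, take $X:=\lim_NX_N$. Then $z^\top Xz\ge\gamma\beta(z)$, so~\eqref{eq:OmegatoX} holds with $\gamma$ in place of $\sigma^2$. Summing it over $v_1,v_2,\ldots$ gives $\Phi(X)\ge\gamma X$.

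Let $\gamma_N:=\lambda_{\min}(\Phi^N(I))^{1/N}$. If $\Phi(X)\ge\gamma X$ and $X$ is scaled so that $X\le I$, then $\Phi^N(I)\ge\gamma^NX$. Hence $\liminf\gamma_N\ge g(\tau)$. Conversely, $X:=\sum_{j=0}^{N-1}\gamma_N^{-j}\Phi^j(I)$ satisfies $\Phi(X)\ge\gamma_NX$ by superadditivity, so $\gamma_N\le g(\tau)$. \hfill\qed

\subsection{Proof of Theorem~\ref{thm:closed}}\label{ssec:p2}
By~\eqref{eq:sub}, we may assume that $\cV=\R^n$ and that $(A,B)$ is controllable. With $\hat F:=X^{-1/2}FX^{1/2}$, inequality~\eqref{eq:matrix} reads
\begin{equation}\label{eq:normalized}
\hat F\hat F^\top<I+\sigma^{-2}\int_0^\tau\Pi_s\,ds .
\end{equation}

\subsubsection{Proof of the upper bounds}
Let $0<\sigma^2<g(\tau)$. By~\eqref{eq:sub} and Theorem~\ref{thm:threshold}, inequality~\eqref{eq:normalized} has a solution for each pair $(A_V,B_V)$. Take its trace. By Schur's inequality, $\tr(\hat F\hat F^\top)\ge\sum_\lambda e^{2\tau\re\lambda}$, and so
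\[
\sum_\lambda(e^{2\tau\re\lambda}-1)<\sigma^{-2}\tau\rank B_V .
\]
This is the first upper bound. For the second, take $V=\cV_\alpha$ and use $\rank B_V\le\dim V$. \hfill\qed

\subsubsection{Proof that $g\ge\phi_h$}
Let $\sigma\neq0$ satisfy $\sigma^2\ge g(\tau)$, so that~\eqref{eq:matrix} has no solution. We show that $\sigma^2\ge\phi_h(\tau)$.

We start with a standard regularization from nonlinear Perron--Frobenius theory; a similar one is used in~\cite{JNW}. The map $f_0(W):=\Psi(W^{-1})^{-1}$ is continuous on the positive definite cone. For $\epsilon>0$, apply Brouwer's theorem to $W\mapsto f_0(W+\epsilon I)/\tr f_0(W+\epsilon I)$. It gives $W_\epsilon\ge0$ of trace one with $f_0(W_\epsilon+\epsilon I)=\rho_\epsilon W_\epsilon$. If $\rho_\epsilon\le1$, then $(W_\epsilon+\epsilon I)^{-1}$ would solve~\eqref{eq:matrix}. Thus $\rho_\epsilon>1$, and Lemma~\ref{lem:step} gives $x^\top W_\epsilon x\le c_{W_\epsilon+\epsilon I}(x,\xi)$. A limit point as $\epsilon\to0$ is a nonzero $W\ge0$ with
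\begin{equation}\label{eq:obstruction}
x^\top Wx\le c_W(x,\xi)\qquad\text{for all }x,\xi .
\end{equation}

Taking $\xi=0$ gives $F^{-1}\ker W\subseteq\ker W$, so the range $V_0$ of $W$ is $F^\top$-invariant. Write $W=ZX^{-1}Z^\top$, where $Z$ is an orthonormal basis matrix of $V_0$ and $X>0$. With $F_0:=Z^\top FZ$ we have $Z^\top F=F_0Z^\top$. Lemma~\ref{lem:step}, applied to $F_0$ and the family $Z^\top B_s$, turns~\eqref{eq:obstruction} into
\[
I+\sigma^{-2}\int_0^\tau\Pi^0_s\,ds\le X^{-1/2}F_0XF_0^\top X^{-1/2},
\]
where $\Pi_s^0$ is an orthogonal projection of rank $\dim B_s^\top V_0$.

For an $F^\top$-invariant subspace $V$, let $r(V):=\max_{s\in\R}\dim B_s^\top V$. By analyticity, the maximum is attained for all $s$ outside a discrete set. Define
\[
\psi(V):=2\log\big|\det(F^\top|_V)\big|-r(V)\log(1+\tau/\sigma^2),\qquad\psi(\{0\}):=0 .
\]
Concavity of $\log\det$ and the preceding inequality give
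\[
2\log|\det F_0|\ge\frac1\tau\int_0^\tau\log\det\Big(I+\frac{\tau}{\sigma^2}\Pi_s^0\Big)ds=r(V_0)\log(1+\tau/\sigma^2),
\]
that is, $\psi(V_0)\ge0$.

The subspace $V_0$ need not be $A^\top$-invariant. We repair this by the argument used for maximal destabilizing subobjects~\cite{HN}. The first term of $\psi$ is modular, and $r$ is submodular, as one sees at a common generic $s$. Hence
\[
\psi(V+V')+\psi(V\cap V')\ge\psi(V)+\psi(V').
\]
The function $\psi$ takes finitely many values, and the sum of two maximizers is a maximizer. So there is a unique largest maximizer $V_1$. It is nonzero because $V_0\neq\{0\}$ and $\psi(V_0)\ge0$. Each $e^{A^\top t}$ commutes with $F^\top$ and preserves $\psi$, so it fixes $V_1$. Thus $V_1$ is $A^\top$-invariant and
\[
0\le\psi(V_1)=2\tau\tr A_{V_1}-\rank B_{V_1}\log(1+\tau/\sigma^2).
\]
It follows that $\log(1+\tau/\sigma^2)\le2h\tau$, as required. \hfill\qed

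\subsubsection{Proof that $g\ge e^{-7d}\phi_\alpha$}
We first rewrite~\eqref{eq:cert}. Let $a>0$ and $\zeta:=e^{2a\tau}$. Substitute $q(t)=e^{at}p(t)$, and $\Omega(t)=e^{2a(t-k\tau)}\Theta(t)$ on $[k\tau,(k+1)\tau)$. Then $\Theta$ ranges over all weights, and~\eqref{eq:cert} becomes
\begin{equation}\label{eq:cert2}
\gamma\|q(t)\|^2_{\Theta(t)}\le\sum_{j\ge1}\zeta^{-j}\int_{(j-1)\tau}^{j\tau}\|q\|_\Theta^2
\qquad\text{for all }q\in e^{a\,\cdot}\cP,\ t\in[-\tau,0).
\end{equation}

\begin{lemma}\label{lem:constant}
Let $\Theta>0$ be constant and $c>0$. If $cT\|q(t)\|_\Theta^2\le\int_0^T\|q\|_\Theta^2$ for all $q\in e^{a\,\cdot}\cP$, $t\in[-\tau,0)$, and $T\ge\tau$, then $g(\tau)\ge c\,\phi_a(\tau)$.
\end{lemma}

\begin{proof}
The right-hand side of~\eqref{eq:cert2} equals $(1-\zeta^{-1})\sum_{j\ge1}\zeta^{-j}\int_0^{j\tau}\|q\|_\Theta^2$. Now use the hypothesis and $(1-\zeta^{-1})\sum_{j\ge1}j\zeta^{-j}=1/(\zeta-1)$.
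\end{proof}

The next lemma is an $\mathrm L^2$ form of Tur\'an's first main theorem~\cite{Turan}; see~\cite{Nazarov,Zhang} for related extrapolation bounds. We include the classical argument to have an explicit constant.

\begin{lemma}\label{lem:turan}
Let $q(t)=He^{Gt}v$, where $G$ is a $d\times d$ matrix whose eigenvalues $\mu_j$ have nonnegative real parts. Then $T\|q(t)\|^2\le e^{7d}\int_0^T\|q\|^2$ for all $T>0$ and $t\in[-T,0]$.
\end{lemma}

\begin{proof}
For $\delta>0$, the polynomial $\chi(y):=\prod_{j=1}^d(1-e^{-\mu_j\delta}y)$ annihilates $e^{G\delta}$. Its product with the Taylor polynomial of $1/\chi$ of degree $2d-1$ has the form $1-\sum_{k=2d}^{3d-1}c_ky^k$. The coefficients of $\chi$ and $1/\chi$ are dominated by those of $(1+y)^d$ and $(1-y)^{-d}$. Hence $\sum_k|c_k|\le2^d\binom{3d-1}{d}\le(27/2)^d$. Since $q(t)=\sum_kc_kq(t+k\delta)$,
\[
\|q(t)\|^2\le(27/2)^{2d}\sum_{k=2d}^{3d-1}\|q(t+k\delta)\|^2 .
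\]
Integrate over $\delta\in[\frac{T-t}{4d},\frac{T-t}{3d}]$. This interval has length at least $T/(12d)$, all the points $t+k\delta$ lie in $[0,T]$, and $\sum_k1/k\le1/2$. We obtain the claim with the constant $6d(27/2)^{2d}\le1093.5^d<e^{7d}$.
\end{proof}

Lemma~\ref{lem:turan} with $G=\alpha I-A^\top$, followed by Lemma~\ref{lem:constant} with $a=\alpha$ and $\Theta=I$, completes the proof of item~1. \hfill\qed

\begin{remark}\label{rem:jordan}
Let $(A,B)$ be a controllable single-input pair in which $A$ is a Jordan block of size $d$ with eigenvalue $\alpha>0$. Then $q(t)=(1-t/\tau)^{d-1}$ belongs to $e^{\alpha\,\cdot}\cP$. For $t\in[-\tau,0)$, the ratio $|q(t+j\tau)/q(t)|$ is at most $2^{1-d}$ if $j=1$, and at most $j^{d}$ if $j\ge2$. Integrating~\eqref{eq:cert2} over $t$ gives $g(\tau)\le\tau(4^{1-d}\zeta^{-1}+\sum_{j\ge2}j^{2d}\zeta^{-j})$, so
\[
\limsup_{\tau\to\infty}g(\tau)/\phi_\alpha(\tau)\le4^{1-d}.
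\]
Thus an exponential factor is needed in~\eqref{eq:bounds}. Since $\kappa=1/d$ here, semisimplicity cannot be dropped from Theorem~\ref{thm:asymptotics}.
\end{remark}

\subsubsection{Proof of item~2 of Theorem~\ref{thm:closed}}
By item~1, $g_{\cV_\alpha}=\phi_\alpha$, so we may assume that $\cV'\neq\{0\}$. Let $P$ be the orthogonal projection onto $(B^\top\cV_\alpha)^\perp$. The pair $(A_{\cV'},B_{\cV'}P)$ is controllable by the hypothesis and the Hautus test. By item~1, its threshold is at least
\[
e^{-7d}\phi_{\alpha'}(\tau)\ge e^{2(\alpha-\alpha')\tau-7d}\phi_\alpha(\tau)\ge\phi_\alpha(\tau).
\]
Fix $0<\gamma<\phi_\alpha(\tau)$. Choose weights $\Omega_1$ and $\Omega'$ that certify a number larger than $\gamma$ for $(A_{\cV_\alpha},B_{\cV_\alpha})$ and $(A_{\cV'},B_{\cV'}P)$, respectively. Put $\Omega_2:=P\Omega'P$ and
\[
\delta_i(v):=\int_0^\infty\|p_v\|_{\Omega_i}^2-\gamma\sup_{t\in[-\tau,0)}\|p_v(t)\|^2_{\Omega_i(t)},\qquad v\in\cV .
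\]
These functions are continuous and homogeneous of degree two, and $\delta_1>0$ on $\cV_\alpha\setminus\{0\}$. Since $Pp_v$ depends only on the $\cV'$-component of $v$, the function $\delta_2$ vanishes on $\cV_\alpha$ and is positive elsewhere. So $\delta_2$ is bounded away from zero on the compact set $\{\|v\|=1,\ \delta_1(v)\le0\}$, and $\delta_1+N\delta_2\ge0$ for large $N$. The weight $\Omega_1+N\Omega_2$ then certifies $\gamma$. Hence $g(\tau)\ge\phi_\alpha(\tau)$, and~\eqref{eq:bounds} gives equality. \hfill\qed

\subsection{Proof of Theorem~\ref{thm:asymptotics} and Corollary~\ref{cor:period}}\label{ssec:p3}

\subsubsection{Proof of item~1 of Theorem~\ref{thm:asymptotics}}
In view of~\eqref{eq:bounds}, only an upper bound is needed. By~\eqref{eq:sub}, we may replace $(A,B)$ by a pair $(A_V,B_V)$ that attains $h$. Then $\tr A=hr$ with $r:=\rank B$. For small $\tau$ we have $g(\tau)>1/(4h)$. Take any $\sigma^2\in(1/(4h),g(\tau))$ and any $X$ satisfying~\eqref{eq:normalized}. With $c:=\tau/\sigma^2\le4h\tau$ and $\bar\Pi:=\tau^{-1}\int_0^\tau\Pi_s\,ds$,
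\begin{equation}\label{eq:fast}
\hat F\hat F^\top<I+c\bar\Pi\le(1+c)I .
\end{equation}
All implied constants below are independent of $X$ and $\sigma$.

We first bound $\hat A:=X^{-1/2}AX^{1/2}$. The singular values of $\hat F$ are at most $\sqrt{1+c}$ and their product is at least $1$, so they are all $1+O(\tau)$. If $U$ is an upper triangular complex Schur form of $\hat F$, it follows that $U^*-U^{-1}=O(\tau)$. As $U^{-1}$ is upper triangular, the off-diagonal entries of $U$ are $O(\tau)$. Its diagonal entries are $e^{\lambda\tau}=1+O(\tau)$. Thus $\hat F-I=O(\tau)$. For small $\tau$ we have $\tau A=\sum_{k\ge1}(-1)^{k-1}(F-I)^k/k$, and conjugating by $X^{1/2}$ gives $\hat A=O(1)$.

The range of $\Pi_s$ is the image of the range of $\Pi_0$ under $e^{\hat As}=I+O(\tau)$. Hence $\Pi_s-\Pi_t=O(\tau)$ for $s,t\in[0,\tau]$. The eigenvalues $\pi_i\in[0,1]$ of $\bar\Pi$ satisfy $\sum_i\pi_i=r$ and
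\[
\sum_i\pi_i(1-\pi_i)=r-\tr\bar\Pi^2=\frac1{2\tau^2}\int_0^\tau\!\!\int_0^\tau\tr\big((\Pi_s-\Pi_t)^2\big)\,ds\,dt=O(\tau^2).
\]
The error bound for linear interpolation gives $\log(1+c\pi_i)\le\pi_i\log(1+c)+\frac{c^2}2\pi_i(1-\pi_i)$. Taking determinants in~\eqref{eq:fast}, we obtain
\[
2hr\tau<r\log(1+c)+O(\tau^4).
\]
Thus $c\ge e^{2h\tau}-1-O(\tau^4)$, that is, $\sigma^2\le\phi_h(\tau)+O(\tau^3)$. Let $\sigma^2\uparrow g(\tau)$. \hfill\qed

\subsubsection{Proof of item~2 of Theorem~\ref{thm:asymptotics}}
By~\eqref{eq:bounds}, $g\le\kappa\phi_\alpha$. For the lower bound, let $\alpha+\ii\omega_j$ be the distinct eigenvalues of $A^\top$ on $\cV_\alpha$. Write $v=\sum_jv_j$ for the decomposition of $v\in\cV_\alpha$ along their complex eigenspaces.

\begin{lemma}\label{lem:theta}
For each $\kappa'\in(0,\kappa)$ there is a real matrix $\bar\Theta>0$ such that
\[
\kappa'\|B^\top v\|_{\bar\Theta}^2\le\sum_j\|B^\top v_j\|_{\bar\Theta}^2\qquad\text{for all }v\in\cV_\alpha .
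\]
\end{lemma}

\begin{proof}
Choose distinct integers $n_j$ such that $n_j=-n_{j'}$ whenever $\omega_j=-\omega_{j'}$. In the pair $(A_{\cV_\alpha},B_{\cV_\alpha})$, keep the eigenspaces and replace the eigenvalues by $a+2\pi\ii n_j$, with $a>0$. The new pair is real and controllable and has the same invariant subspaces, so its value of $h$ is $a/\kappa$. By Theorem~\ref{thm:closed}, its threshold at period $1$ is at least $1/(e^{2a/\kappa}-1)$. For small $a$ this exceeds $\kappa'/(e^{2a}-1)$.

For the new pair, the functions in~\eqref{eq:cert2} are $q(s)=\sum_je^{-2\pi\ii n_js}B^\top v_j$. They are $1$-periodic and form a translation-invariant space. Applying~\eqref{eq:cert2} to $q(\cdot-t)$, we get a weight $\Theta$ with
\[
\kappa'\|q(0)\|^2_{\Theta(t)}\le\int_0^1\|q(s-t)\|^2_{\Theta(s)}\,ds,\qquad t\in[-1,0).
\]
Integrate over $t$ and use Parseval's identity. The claim follows with $\bar\Theta:=\int_0^1\Theta$.
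\end{proof}

We measure the values of $q$ in the norm $\|\cdot\|_{\bar\Theta}$ and drop the subscript. Any $q\in e^{\alpha\,\cdot}\cP$ splits as $q_0+q_1$, where
\[
q_0(t)=\sum_je^{-\ii\omega_jt}B^\top v_j,\qquad q_1(t)=B^\top e^{Gt}v',\qquad v'\in\cV',
\]
and $G:=(\alpha I-A^\top)|_{\cV'}$ has eigenvalues with positive real parts. For $T\ge1$, put $\beta_0^2:=\sum_j\|B^\top v_j\|^2$ and let $\beta_1$ be the Euclidean norm of $e^{GT}v'$. There are $C,\delta>0$, independent of $q$ and $T$, such that
\[
\int_0^T\|q_0\|^2\ge(T-C)\beta_0^2,\qquad
\|q_1(t)\|\le C\beta_1e^{-\delta(T-t)}\ \ (t\le T),\qquad
\int_{T-1}^T\|q_1\|^2\ge\frac{\beta_1^2}C .
\]
The first estimate holds because the $\omega_j$ are distinct, and the third because $(A_{\cV'},B_{\cV'})$ is controllable. Lemma~\ref{lem:theta} gives $\|q_0(t)\|\le\beta_0/\sqrt{\kappa'}$ for all $t$. The cross term in $\int_0^T\|q\|^2$ is therefore at most a constant times $\beta_0\beta_1$ in absolute value, and for some constant $C'$,
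\[
\int_0^T\|q\|^2\ge(T-C')\beta_0^2+\frac{\beta_1^2}{2C}.
\]
For $t\le0$ and $T>C'$, the Cauchy--Schwarz inequality now gives
\[
\|q(t)\|^2\le\Big(\frac{\beta_0}{\sqrt{\kappa'}}+Ce^{-\delta T}\beta_1\Big)^2
\le\Big(\frac1{\kappa'(T-C')}+2C^3e^{-2\delta T}\Big)\int_0^T\|q\|^2 .
\]
The last factor in parentheses is $(1+o(1))/(\kappa'T)$ as $T\to\infty$. By Lemma~\ref{lem:constant}, $\liminf_{\tau\to\infty}g(\tau)/\phi_\alpha(\tau)\ge\kappa'$. Let $\kappa'\uparrow\kappa$. \hfill\qed

\subsubsection{Proof of Corollary~\ref{cor:period}}
By Theorem~\ref{thm:threshold}, $\cT=\{\tau:g(\tau)>\sigma^2\}$. For a subspace $V$ attaining $h$, the upper bound in~\eqref{eq:bounds} decreases strictly from its limit $1/(2h)$ at $\tau=0$. Together with $g\ge\phi_h$, this gives the criterion for $\cT\ne\emptyset$. It also shows that $\tau^*\to0$ as $\Delta\downarrow0$, so the estimate $2\Delta+O(\Delta^2)$ follows from item~1 of Theorem~\ref{thm:asymptotics}.

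Since $g\le\phi_\alpha$, we have $\tau^*\le\tau_0$. The function $e^{\alpha\tau}\phi_\alpha(\tau)=\tau/(2\sinh\alpha\tau)$ is decreasing. For $0<\tau<\tau_0-7d/\alpha$ we thus have $g(\tau)\ge e^{-7d}e^{\alpha(\tau_0-\tau)}\sigma^2>\sigma^2$, which bounds $\tau_*$.

In particular, $\tau_*\to\infty$ as $\sigma\to0$. In the semisimple case, fix $\kappa'<\kappa$. For small $\sigma$, both $\tau_*$ and $\tau^*$ lie between the solutions of $\kappa'\phi_\alpha(\tau)=\sigma^2$ and $\kappa\phi_\alpha(\tau)=\sigma^2$. The last formula follows because the large solution of $y/(e^y-1)=s$ is $y=\log(1/s)+\log\log(1/s)+o(1)$ as $s\to0$. \hfill\qed

\subsection{Proof of Theorem~\ref{thm:monotone}}\label{ssec:p4}
A sampled control for period $\tau$ is also one for period $\tau/k$. So item~1 follows from Theorem~\ref{thm:threshold}. The final assertion follows from the two items with $T=\tau$ and $\sigma^2=g(T)/\rho$. It remains to prove item~2.

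The idea is to build a system that needs about one unit of time to cancel a disturbance cheaply. The noise made in doing so is seen only at the next sample, so one round of correction lasts $\tau\lceil1/\tau\rceil$. This is smallest when $1/\tau$ is an integer. The proof makes the idea precise through~\eqref{eq:cert2}.

Replacing $(A,\tau)$ by $(A/T,T\tau)$ multiplies $g$ by $T$. We may therefore assume that $T=1$, and also that $\epsilon<1/2$. Fix an odd integer $\ell=2L+1\ge6/\epsilon^2$. For an integer $N\ge1$, consider the $n:=\ell(2N+1)$ distinct frequencies
\[
\nu+2\pi\ell j,\qquad \nu,j\in\mathbb Z,\quad|\nu|\le L,\quad|j|\le N .
\]
Let $A_0$ be a real skew-symmetric matrix whose eigenvalues are $\ii$ times these frequencies. Let $A:=aI+A_0$, where $e^{2a\epsilon}\ge2$, and let $B$ be a cyclic vector of $A$. By a dimension count, $\mathcal Q:=e^{a\,\cdot}\cP$ is the space of all real trigonometric sums with these frequencies. Below, $C$ denotes positive constants that depend only on $\epsilon$ and $\ell$, and not on $a$, $N$, or $\tau$.

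\begin{lemma}\label{lem:good}
We have $g(1)\ge e^{-2a}/(Cn)$.
\end{lemma}

\begin{proof}
Write $q\in\mathcal Q$ as $q(t)=\sum_\nu e^{\ii\nu t}q_\nu(t)$, where $q_\nu(t)=\sum_jc_{\nu j}e^{2\pi\ii\ell jt}$ has period $1/\ell$. The vector $(q(t+k/\ell))_{0\le k<\ell}$ is the image of $(e^{\ii\nu t}q_\nu(t))_\nu$ under the Vandermonde matrix with the distinct nodes $e^{\ii\nu/\ell}$. Hence $\sum_\nu|q_\nu(t)|^2\le C\sum_kq(t+k/\ell)^2$. Integrating over $[0,1/\ell]$ gives $\sum|c_{\nu j}|^2\le C\int_0^1q^2$. By the Cauchy--Schwarz inequality, $\sup_\R q^2\le Cn\int_0^1q^2$. Now take $\Theta=1$ in~\eqref{eq:cert2} and keep only the term $j=1$.
\end{proof}

\begin{lemma}\label{lem:bad}
If $\tau>0$ is at distance at least $\epsilon$ from $\{1,1/2,1/3,\ldots\}$, then
\[
g(\tau)\le C\Big(\frac{e^{2a}}{n^2}+\frac{e^{-2a(1+\epsilon)}}n\Big).
\]
\end{lemma}

\begin{proof}
If $\tau\ge1+\epsilon$, then~\eqref{eq:bounds} with $V=\R^n$ gives $g(\tau)\le\phi_a(1+\epsilon)/n$, which suffices. Otherwise $\epsilon\le\tau\le1-\epsilon$, and $k:=\lfloor1/\tau\rfloor$ satisfies
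\begin{equation}\label{eq:k}
1\le k\le1/\epsilon,\qquad k\tau\le1-\epsilon,\qquad(k+1)\tau\ge1+\epsilon .
\end{equation}
Let the scalar weight $\Theta$ and the number $\gamma$ satisfy~\eqref{eq:cert2}. Put $\zeta:=e^{2a\tau}\ge2$ and $\eta:=1/(2\ell)\le\tau/2$. Define a $\tau$-periodic comparison weight by
\[
\Theta_0:=1\ \text{ on }[-\tau,-\eta),\qquad\Theta_0:=\zeta^k\ \text{ on }[-\eta,0),
\]
and let $\mu:=\sup\Theta/\Theta_0\in(0,\infty)$.

\emph{The test function.} Fix $t\in[-\tau,0)$. The cells $I_z:=[t+z-\eta,\,t+z+\eta]$, $z\in\ell^{-1}\mathbb Z$, cover $\R$. Those with $z<0$ miss $[0,\infty)$. Consider the set
\[
\mathcal S:=[0,k\tau]\cup\bigcup_{j=k+1}^{2k}[j\tau-\eta,\,j\tau]\subseteq[0,2].
\]
An interval of length $b$ meets at most $\lfloor\ell b\rfloor+2$ cells. By~\eqref{eq:k}, at most $\ell(1-\epsilon)+2+2k\le\ell-1$ cells meet $\mathcal S$, and their indices are at most $4$. Choose a set $\mathcal Z\subseteq\ell^{-1}\mathbb Z\cap(0,4]$ of exactly $2L=\ell-1$ points that contains all the positive ones among these indices. Define
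\[
R(s):=\prod_{z\in\mathcal Z}\frac{\sin((z-s)/2)}{\sin(z/2)},\qquad
D(s):=\frac1{2N+1}\sum_{|j|\le N}e^{2\pi\ii\ell js},\qquad
q(s):=R(s-t)D(s-t).
\]
The function $R$ is a real trigonometric polynomial of degree $L$, so $q\in\mathcal Q$. Also $q(t)=1$. For given $\ell$ there are finitely many possible sets $\mathcal Z$, so $|R|,|R'|\le C$ on $\R$.

The Dirichlet kernel $D$ has period $1/\ell$, satisfies $\int_{-\eta}^\eta D^2=1/n$, and obeys $|D(s)|\le1/(2n|s|)$ for $0<|s|\le\eta$. Since $|R(s)|\le C|s-z|$ for $z\in\mathcal Z$, it follows that
\begin{equation}\label{eq:test}
\int_Jq^2\le\frac Cn\ \text{ for each interval $J$ of length at most }1,\qquad
|q|\le\frac Cn\ \text{ on }I_z\text{ for }z\in\mathcal Z .
\end{equation}

\emph{The estimate.} On the right-hand side of~\eqref{eq:cert2}, we use $\Theta\le\mu\Theta_0$ and~\eqref{eq:test}, and cover $[0,\infty)$ by three sets.
\begin{enumerate}
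\item The set $\mathcal S\setminus I_0$ is covered by cells with $z\in\mathcal Z$. It contributes at most $C\mu\zeta^k/n^2$.
\item The set $[0,\infty)\setminus\mathcal S$ meets the period $((j-1)\tau,j\tau)$ only if $j>k$. On the intersection, $\Theta_0=1$ if $j\le2k$ and $\Theta_0\le\zeta^k$ otherwise. It contributes at most
\[
\frac{C\mu}n\Big(\sum_{j>k}\zeta^{-j}+\zeta^k\sum_{j>2k}\zeta^{-j}\Big)\le\frac{4C\mu}n\,\zeta^{-k-1}.
\]
\item The set $I_0\cap[0,\infty)$ is empty unless $t\ge-\eta$. In that case $\Theta_0(t)=\zeta^k$, and the set lies in $[0,\eta)$, where $\Theta_0=1$. It contributes at most $C\mu\zeta^{-1}/n=C\mu\,\Theta_0(t)\zeta^{-k-1}/n$.
\end{enumerate}
Since $q(t)=1$ and $\Theta_0\ge1$, we conclude that
\[
\gamma\,\Theta(t)\le C\mu\,\Theta_0(t)\Big(\frac{\zeta^k}{n^2}+\frac{\zeta^{-k-1}}n\Big)\qquad\text{for all }t\in[-\tau,0).
\]
Divide by $\Theta_0(t)$, take the supremum over $t$, and cancel $\mu$. By~\eqref{eq:k}, $\zeta^k\le e^{2a}$ and $\zeta^{-k-1}\le e^{-2a(1+\epsilon)}$. This gives the stated bound for every certified $\gamma$, hence for $g(\tau)$.
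\end{proof}

By~\eqref{eq:bounds}, $0<g(1)<\infty$. Lemmas~\ref{lem:good} and~\ref{lem:bad} give
\[
\frac{g(\tau)}{g(1)}\le C\Big(\frac{e^{4a}}n+e^{-2a\epsilon}\Big),
\]
uniformly over the periods $\tau$ in item~2. Choosing first $a$ and then $N$ large makes the right-hand side at most $1/\rho$. \hfill\qed

\begin{thebibliography}{99}
\bibitem{WW} J. L. Willems and J. C. Willems. ``Feedback stabilizability for stochastic systems with state and control dependent noise''. \emph{Automatica} 12 (1976), pp. 277--283.
\bibitem{Sinopoli} B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry. ``Kalman filtering with intermittent observations''. \emph{IEEE Transactions on Automatic Control} 49 (2004), pp. 1453--1464.
\bibitem{Elia} N. Elia. ``Remote stabilization over fading channels''. \emph{Systems \& Control Letters} 54 (2005), pp. 237--249.
\bibitem{CWQ} W. Chen, S. Wang, and L. Qiu. ``When MIMO control meets MIMO communication: A majorization condition for networked stabilizability''. arXiv:1408.3500 (2014).
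\bibitem{BMF} J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg. ``Feedback stabilization over signal-to-noise ratio constrained channels''. \emph{IEEE Transactions on Automatic Control} 52 (2007), pp. 1391--1403.
\bibitem{JNW} H. Jia, Y.-H. Ni, and G. Wang. ``Stabilizing rate of stochastic linear systems with multiplicative noise''. arXiv:2512.06349 (2025).
\bibitem{CC} C. Cheng and X. Chen. ``Feedback stabilization for sampled linear systems with control-linear noise''. arXiv:2609.30438 (2026).
\bibitem{WMLZ} Z. Wen, X. Mao, Y. Liu, and H. Zhou. ``Exact sampling thresholds for a scalar linear system with Brownian feedback based on discrete observations''. arXiv:2612.11448 (2026).
\bibitem{Kabamba} P. T. Kabamba. ``Control of linear systems using generalized sampled-data hold functions''. \emph{IEEE Transactions on Automatic Control} 32 (1987), pp. 772--783.
\bibitem{Anderson} W. N. Anderson, Jr. ``Shorted operators''. \emph{SIAM Journal on Applied Mathematics} 20 (1971), pp. 520--525.
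\bibitem{HN} G. Harder and M. S. Narasimhan. ``On the cohomology groups of moduli spaces of vector bundles on curves''. \emph{Mathematische Annalen} 212 (1975), pp. 215--248.
\bibitem{Turan} P. Tur\'an. \emph{On a New Method of Analysis and Its Applications}. Wiley, 1984.
\bibitem{Nazarov} F. L. Nazarov. ``Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type''. \emph{St. Petersburg Mathematical Journal} 5 (1994), pp. 663--717.
\bibitem{Zhang} R. Zhang. ``Optimal extrapolation bounds for sparse Fourier sums''. arXiv:2607.10501 (2026).
\end{thebibliography}

\end{document}
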